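# Efficient Algorithms for Covering Paths and Postman Tours with Arbitrary Bounds on Reducible and Nearly Reducible Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aho and Lee gave polynomial algorithms for optimal covering paths and postman tours when every edge must be covered. They showed that the minimum-cost problems become NP-complete under arbitrary lower and upper bounds, and they left the minimum-cardinality problems open.

We extend their main theorem to arbitrary bounds on every *reducible* graph, the standard model of program control flow. For nonnegative costs, a linear-time transformation turns each problem into one minimum-cost circulation problem. On a general graph at most 3·p! such problems suffice. Here p measures the relevant irreducible part of the graph, and it is zero on all instances covered by their theorem. With a further factor of n, the minimum-cost problem can be solved when edges of finite capacity have negative costs.

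We also prove that the open minimum-cardinality problems are NP-complete. This holds even when the loops of the program are disjoint cycles of length two, each with two entries.

## 1. Partial Testing Sets, Covering Paths, and Postman Tours

A tester often wants to exercise only part of a program, such as the branches changed since the last release. Some branches may have to be run many times, and others only a few times or never. We look for the smallest or cheapest set of test paths that meets such requirements.

Let G = [V, E] be a directed graph with n vertices, m edges, and a distinguished *origin* O. Self-loops and parallel edges are allowed; in time bounds we assume m = n^{O(1)}. Each edge e has integer bounds 0 ≤ l(e) ≤ u(e) ≤ ∞ and a real cost c(e). Costs are nonnegative except in Section 5. An edge is *required* if l(e) > 0.

A *tour* is a closed walk from O that traverses each edge e at least l(e) and at most u(e) times. Its *repetition* is the number of times it leaves O. We keep the problem names of Aho and Lee [1987].

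**Problem PT₁⁽⁰⁾.** Find a tour of least repetition.

**Problem PT₂⁽⁰⁾.** Find a cheapest tour among those of least repetition.

**Problem PT₃⁽⁰⁾.** Find a cheapest tour.

The covering-paths problems CPᵢ⁽⁰⁾ are posed on a graph with a source s of in-degree zero and a sink t of out-degree zero. They ask for a collection of s–t walks that together respect the bounds. Identifying s and t with O turns CPᵢ⁽⁰⁾ into PTᵢ⁽⁰⁾, and the number of walks into the repetition. We make this identification whenever we apply an algorithm to covering paths.

A *circulation* is an integer function f with l ≤ f ≤ u that conserves flow at every vertex. The same three objectives for circulations give the problems Cᵢ⁽⁰⁾. The edges with positive flow form the *support* of f, and each connected component of the support is strongly connected. Call a component an *island* if it does not contain O.

By Euler's theorem, a circulation counts the traversals of a tour exactly when it has no island. Our algorithms return such circulations. The tour itself can then be listed in time linear in its length.

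The main theorem of Aho and Lee (their Theorem 7.1, with Theorems 4.2 and 5.2 for covering paths) assumes l ≡ 1. In that case islands cannot occur, and each tour problem is a circulation problem. They observe that the same method works when the required edges form a connected subgraph. For arbitrary bounds they prove NP-completeness when i = 2, 3, and their Table 1 has a question mark for i = 1.

Since then the running times have fallen, through the flow algorithms of Orlin [1993], Chen et al. [2022], van den Brand et al. [2023], and Wice [2026]. The last of these takes near-linear expected time on polynomially bounded integers. None of them excludes islands.

Excluding islands is the difficulty in the rural-postman problem [Lenstra and Rinnooy Kan, 1976] and in the connected-flow problem. For the former, Gutin, Wahlström, and Yeo [2017] give a randomized algorithm that is exponential only in the number of required components. It assumes polynomially bounded costs and no upper bounds. For the latter, Mannens et al. [2021] prove NP-completeness with upper bounds and only two demand vertices. They also give algorithms for graphs of small vertex cover or treewidth.

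We improve the theorem of Aho and Lee by weakening its hypothesis. Section 2 defines a parameter p, computable in linear time. It is zero when all required edges are joined to O by required edges. It is also zero on every reducible graph, whatever the bounds.

Theorem 4.1 solves each tour problem with at most 3·p! circulation problems, and with just one when p = 0. There is no restriction on the number of required components, the upper bounds, or the treewidth. The gain is in the range of instances solved. We do not give a faster circulation algorithm, and for l ≡ 1 our running times are those of the flow algorithms just cited.

Several ingredients are borrowed:

- The derived graph of Section 2 is a variant of one used by Tarjan [1981].
- Agrawal [1994] and Bertolino and Marré [1994] use dominators to simplify coverage requirements.
- Constraints that tie the flow in a loop to the flow entering it appear in the integer programs of timing analysis [Li and Malik, 1995].
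- Vernet and Markenzon [1997] showed that Hamiltonian problems are easy on reducible graphs.

We know of no earlier polynomial algorithm for tours with arbitrary bounds on these graphs.

Sections 2 and 3 show how to exclude islands by lower bounds. Section 4 gives the algorithm, and Section 5 extends it to rewards for covering edges. Section 6 settles the open entries.

## 2. Dominators and Knots

We delete all vertices that are not reachable from O. If this deletes a required edge, there is no tour.

A vertex v *dominates* x if every path from O to x contains v. Let D(v) be the set of vertices that v dominates, including v. These sets are the subtrees of the *dominator tree*, which is rooted at O and can be found in O(m) time [Alstrup et al., 1999]. The words parent, child, sibling, and depth refer to this tree. We use two facts.

(D1) An edge that enters D(v) from outside ends at v.

(D2) If z is the parent of v, every edge into v has its tail in D(z).

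For (D1), take a path from O to the tail that avoids v, and append the edge. Fact (D2) is (D1) applied to z.

A *back edge* is an edge whose head dominates its tail. The graph is *reducible* if deleting the back edges leaves it acyclic [Hecht and Ullman, 1974]. Identifying s and t preserves reducibility, because all edges into O are back edges.

Let A be the set of vertices joined to O by required edges, ignoring directions; it includes O. Every required edge carries flow, so no island meets A. A vertex is *marked* if it lies outside A and is an end of an edge that is required or has negative cost. The second possibility arises only in Section 5.

An edge (x, v) *comes from* w if w is a sibling of v and x ∈ D(w). The *derived graph* has an edge (w, v) whenever some edge into v comes from w and has both ends outside A.

A *knot* is a strong component K of the derived graph such that |K| ≥ 2 and D(v) contains a marked vertex for some v ∈ K. Let **p** be the total number of vertices in knots.

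The knots can be found in O(m) time. Search the dominator tree depth-first, and record at each ancestor of the current vertex the child being explored. On reaching x, consider each edge (x, v) that is not a back edge. By (D2), the parent of v is either x or a proper ancestor of x. In the second case, its recorded child is the sibling from which the edge comes. The remaining work is a strong-components computation and one pass over the tree.

**Lemma 2.1.** If G is reducible, or if no vertex is marked, then p = 0. In particular, p = 0 when l ≡ 1.

*Proof.* Without marked vertices there are no knots. When l ≡ 1 we have A = V, so no vertex is marked.

Suppose the derived graph has a cycle w₁, …, w_q, with indices taken modulo q. For each j there is an edge (x_j, w_{j+1}) with x_j ∈ D(w_j). It is not a back edge, since siblings dominate disjoint sets.

A simple path from O to x_j passes through w_j. It contains no back edge, because the head of a back edge would already have been visited. Join the parts of these paths from w_j to x_j by the edges (x_j, w_{j+1}). The result is a closed walk without back edges, so G is not reducible. □

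The next lemma describes the possible islands. A *top* of a subgraph C is a vertex of C that no other vertex of C dominates.

**Lemma 2.2.** Let C be a strongly connected subgraph that avoids A and contains a marked vertex. Let T be its set of tops. Then one of the following holds:

i) T = {h}, and all vertices of C lie in D(h).

ii) |T| ≥ 2, and T lies in one knot. Every edge of C that enters D(v), for v ∈ T, comes from another vertex of T.

*Proof.* The sets D(v), for v ∈ T, are disjoint and cover C. This gives (i) when |T| = 1.

Let |T| ≥ 2, and consider an edge of C from D(w) to D(v), where w and v are distinct tops. By (D1) it has the form (x, v). Let z be the parent of v.

Both w and z dominate x, the latter by (D2). Hence one of them dominates the other. If w dominated z, it would dominate v, and v would not be a top. So z is a proper ancestor of w. It follows that depth(w) ≥ depth(v), with equality only if w and v are siblings.

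Contract the part of C in each D(v) to v. The resulting graph on T is strongly connected, and depth never increases along its edges. All tops therefore have the same depth. Thus every edge of C from D(w) to D(v) comes from w.

Since C avoids A, each such edge gives the derived edge (w, v). So T lies in one strong component of the derived graph. Some top dominates the marked vertex of C, and hence this component is a knot. □

## 3. Gated Graphs

A tour that visits v arrives for the first time from outside D(v). All edges entering D(v) have the same head, so this condition can be written as a lower bound on a single new edge. Within a knot, we also have to guess the order of first visits.

A *schedule* σ chooses, for each knot, a sequence of distinct vertices of that knot, possibly empty. The chosen vertices are *scheduled*. The other vertices of the knots are *closed*.

Concatenating the sequences, in a fixed order of the knots, gives a sequence of distinct vertices from a set of size p. Different schedules give different sequences. Hence the number N of schedules satisfies

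N ≤ ∑_{j=0}^{p} p!/j! < 3·p!,

and N = 1 when p = 0.

Fix σ. For v ≠ O, the *gate edges* of v are the edges that enter D(v), with one exception. If v is scheduled, we omit the edges that come from a vertex scheduled after v in the same knot. Let φ_v(f) be the total flow of f on the gate edges of v.

Call v ≠ O *forced* if D(v) contains a scheduled vertex or an end of a required edge. Otherwise call it *free*. A circulation f is *σ-admissible* if it sends no flow through closed vertices and φ_v(f) ≥ 1 for every forced v.

The *gated graph* G_σ is built as follows:

i) Delete the edges incident to closed vertices. If one of them is required, discard σ.

ii) For each v ≠ O, add a vertex v′ and redirect the gate edges of v to v′.

iii) Add an edge (v′, v) with cost zero and infinite upper bound. Its lower bound is one if v is forced, and zero otherwise.

The flow on (v′, v) equals φ_v. The circulations of G_σ therefore correspond exactly to the σ-admissible circulations of G, with the same cost and repetition. The graph G_σ has fewer than 2n vertices and fewer than m + n edges.

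**Lemma 3.1.** Every tour is σ-admissible for some schedule σ.

*Proof.* In each knot, schedule the vertices that the tour visits, in order of first visit. The tour then avoids the closed vertices.

Let v be forced. The tour visits a vertex of D(v), so it visits v. Let (x, v) be the edge by which it first arrives. Every dominator of x has been visited before this arrival. Hence x ∉ D(v). Also, if the edge comes from w, then w was visited before v. So (x, v) is a gate edge, and φ_v ≥ 1. □

**Lemma 3.2.** Let f be σ-admissible, and let C be an island of f that contains a marked vertex. Then C has a single top h. Moreover, φ_h(f) = 0 and h is free. In particular, no island of f contains a required edge.

*Proof.* Lemma 2.2 applies to C. Suppose that case (ii) holds. The tops carry flow, so they are all scheduled. Let v be the earliest of them.

Since v is forced, one of its gate edges carries flow. That edge belongs to C, because C is a whole component of the support. By Lemma 2.2 it comes from another top, which is scheduled after v in the same knot. But such an edge is not a gate edge, a contradiction.

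So C lies in D(h), where h is its only top. A gate edge of h with positive flow would belong to C and have its tail outside D(h). Hence φ_h(f) = 0, and admissibility implies that h is free.

Finally, suppose an island contains a required edge. The ends of that edge are marked and lie in D(h), so h is forced. This is again a contradiction. □

## 4. Algorithms for Tours and Covering Paths

In this section all costs are nonnegative.

**Algorithm 1.** *Optimal tour for Problem PTᵢ⁽⁰⁾.*

1. Compute the dominator tree, the marked vertices, and the knots.
2. For each schedule σ, construct G_σ and solve Problem Cᵢ⁽⁰⁾ on it.
3. If no schedule yields a circulation, report that there is no tour.
4. Take the best circulation found, transfer it to G, and set the flow on its islands to zero. □

**Theorem 4.1.** Let the bounds be arbitrary and the costs nonnegative. For i = 1, 2, 3, Algorithm 1 solves PTᵢ⁽⁰⁾ and CPᵢ⁽⁰⁾. It uses at most N < 3·p! instances of Cᵢ⁽⁰⁾, each with O(n) vertices and O(m) edges, and O(Nm) further operations. If p = 0, and in particular if G is reducible, one instance suffices.

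*Proof.* By Lemma 3.1, every tour is a circulation of some G_σ. So Step 3 is correct, and the circulation chosen in Step 4 is at least as good as every tour.

By Lemma 3.2, its islands contain no required edge. Removing them therefore preserves all bounds, and it also preserves conservation. The repetition is unchanged, because no island contains O. The cost does not increase. The result has no island, so it is an optimal tour.

Step 1 takes O(m) operations. Each gated graph can be built in O(m) operations, since the forced vertices are found by one bottom-up pass over the dominator tree. □

To obtain running times we use three known results about minimum-cost flow:

- With integer demands, capacities, and costs of magnitude n^{O(1)}, an exact optimum can be found in m·log^{O(1)} n expected time [Wice, 2026, Theorem 2.1].
- For the same data, it can be found deterministically in m^{1+o(1)} time [van den Brand et al., 2023, Theorem 1.1].
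- For arbitrary data, it can be found in O(m log n (m + n log n)) arithmetic operations. Without upper bounds, O(n log n (m + n log n)) operations suffice [Orlin, 1993].

**Corollary 4.2.** With nonnegative costs, each of PTᵢ⁽⁰⁾ and CPᵢ⁽⁰⁾, i = 1, 2, 3, can be solved within the following bounds:

i) p!·m·log^{O(1)} n expected time, or p!·m^{1+o(1)} deterministic time, if the costs and finite bounds are integers of magnitude n^{O(1)};

ii) O(p!·m log n (m + n log n)) arithmetic operations in general;

iii) O(p!·n log n (m + n log n)) arithmetic operations if u ≡ ∞.

On reducible graphs the factor p! equals one.

*Proof.* It remains to express each Cᵢ⁽⁰⁾ as a single minimum-cost flow problem.

For i = 1, 2, add 1 + ∑c(e) to the cost of each edge leaving O. If a circulation does not have least repetition, its residual graph has a simple cycle that lowers the repetition. That cycle has negative modified cost. Hence an optimum for the modified costs solves C₂⁽⁰⁾, and with it C₁⁽⁰⁾.

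For (i), we replace infinite upper bounds by the sum L of the lower bounds in G_σ. To justify this, take an optimal circulation with least total flow. Every cycle in its support contains an edge at its lower bound, since otherwise we could subtract one unit around the cycle. The multiplicities in a cycle decomposition therefore sum to at most L, and no edge carries more than L.

Finally, substituting f − l for f turns the lower bounds into vertex demands. □

Reversing all edges preserves tours, costs, and repetitions. We may therefore apply the algorithm to G or to its reverse, whichever has the smaller parameter.

## 5. Tours with Rewards

If the number of tests is limited, it may be impossible to cover every edge of interest. We can instead reward coverage, which leads to negative costs. In this section we allow c(e) < 0 whenever u(e) < ∞. The parameter p now also reflects the vertices marked by negative edges.

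Removing an island can now raise the cost, so Algorithm 1 is no longer correct. We compensate by charging a toll whenever a free vertex is not entered. The toll is chosen to cancel exactly the profit that can be made inside the set it dominates.

Fix σ, and let h be free. Then:

- every vertex of D(h) is free;
- no required edge touches D(h);
- h is not scheduled, so all edges entering D(h) are gate edges of h.

Let 𝒞_h be the set of circulations on the subgraph induced by D(h) that avoid the closed vertices. Every g ∈ 𝒞_h has φ_h(g) = 0.

We define the tolls λ_h from the leaves of the dominator tree upward. Write c(g) for the cost of g, and write [P] for 1 if P holds and 0 otherwise. For g ∈ 𝒞_h, let

F_h(g) = c(g) + ∑_{v ∈ D(h)} λ_v·[φ_v(g) = 0].

Once the tolls of the proper descendants of h are fixed, λ_h is an additive constant in F_h. We choose it so that

min { F_h(g) : g ∈ 𝒞_h } = 0. (5.1)

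**Lemma 5.1.** Each toll is well defined and nonnegative. Given the tolls of the proper descendants of h, one minimum-cost circulation problem yields λ_h.

*Proof.* We use induction from the leaves. Take the part of G_σ that corresponds to D(h), leaving out h′.

For each proper descendant v of h, add a second edge (v′, v) with upper bound one and cost −λ_v. Since λ_v ≥ 0, the cheapest way to send φ_v units across the two parallel edges costs λ_v·[φ_v = 0] − λ_v. A minimum-cost circulation in this graph therefore minimizes F_h − λ_h. The minimum exists because the zero circulation is feasible and all negative edges have finite upper bounds.

For each child w of h, take a circulation that attains (5.1) in 𝒞_w. Their sum lies in 𝒞_h and gives F_h − λ_h the value zero. So the minimum of F_h − λ_h is at most zero, which means that λ_h ≥ 0. □

For a σ-admissible circulation f, define

F(f) = c(f) + ∑_{v free} λ_v·[φ_v(f) = 0].

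**Lemma 5.2.**

i) From any σ-admissible f we can obtain, in O(m) operations, a tour of cost at most F(f).

ii) If a tour f is σ-admissible, then some σ-admissible f′ satisfies F(f′) = c(f).

*Proof.* Consider the free vertices v with φ_v(f) = 0. Let Z consist of those that are not dominated by another such vertex. The sets D(h), for h ∈ Z, are disjoint and contain all of these vertices.

For h ∈ Z, no flow enters D(h), and so by conservation none leaves it. The restriction g_h of f to D(h) therefore belongs to 𝒞_h.

Put f⁰ = f − ∑_{h ∈ Z} g_h. This circulation is σ-admissible, because the sets D(h) contain no forced vertex and touch no required edge. We have

F(f) = c(f⁰) + ∑_{h ∈ Z} F_h(g_h). (5.2)

For (i), equations (5.1) and (5.2) give c(f⁰) ≤ F(f). Suppose an island of f⁰ contains a marked vertex. By Lemma 3.2, its top v is free and φ_v(f⁰) = 0.

Since f⁰ sends flow through v, this vertex lies outside every D(h) with h ∈ Z. Hence φ_v(f) = φ_v(f⁰) = 0. But then v lies in one of those sets by the choice of Z, a contradiction.

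So no island of f⁰ contains a required edge or a negative edge. Removing the islands leaves a tour of cost at most c(f⁰).

For (ii), the tour never enters D(h) for h ∈ Z. Thus every g_h is zero, and f⁰ = f. Form f′ by adding, for each h ∈ Z, a circulation that attains (5.1). Then f′ is σ-admissible and has the same set Z. Applying (5.2) to f′ gives F(f′) = c(f). □

**Algorithm 2.** *Cheapest tour with negative costs.*

1. For each schedule σ, compute the tolls as in Lemma 5.1.
2. For each free v, add to G_σ a second edge (v′, v) with upper bound one and cost −λ_v. Find a minimum-cost circulation, if one exists.
3. Convert each circulation found to a tour by Lemma 5.2(i).
4. Return the cheapest of these tours, or report that there is none. □

**Theorem 5.3.** Let the bounds be arbitrary, and let every edge of negative cost have a finite upper bound. Algorithm 2 solves PT₃⁽⁰⁾ and CP₃⁽⁰⁾ using at most nN minimum-cost circulation problems. It takes O(p!·nm log n (m + n log n)) arithmetic operations.

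*Proof.* The objective in Step 2 differs from F by a constant, so this step minimizes F over the σ-admissible circulations.

By Lemma 3.1, an optimal tour is admissible for some schedule. For that schedule, Lemma 5.2(ii) shows that the minimum of F is at most the optimal cost. Lemma 5.2(i) then produces an optimal tour.

Each schedule needs at most n − 1 circulation problems for its tolls and one more in Step 2. Orlin's bound gives the operation count. □

**Corollary 5.4.** Suppose we are given a reducible s–t graph with arbitrary bounds and nonnegative costs, a reward r(e) ≥ 0 for covering each edge, and an integer k. Among the collections of at most k s–t walks that respect the bounds, one that maximizes reward minus cost can be found in O(nm log n (m + n log n)) arithmetic operations. Each reward is earned at most once.

*Proof.* Add a new source, joined to s by an edge with upper bound k. The rewards of required edges contribute a constant.

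Replace each other edge with u(e) ≥ 1 by two parallel edges. The first has upper bound one and cost c(e) − r(e). The second has upper bound u(e) − 1 and cost c(e). Since r(e) ≥ 0, an optimal solution may be assumed to use the first before the second. The graph remains reducible, so Theorem 5.3 applies with p = 0. □

## 6. Loops with Two Entries

We now settle the two open entries in Table 1 of Aho and Lee. The construction also shows that the simplest irreducible loops make the problems hard if there are many of them.

**Theorem 6.1.** The decision versions of CP₁⁽⁰⁾ and PT₁⁽⁰⁾ are NP-complete. For CP₁⁽⁰⁾ this holds even if the simple cycles of the graph are vertex-disjoint, have length two, and are each entered by two edges. On the same graphs, CP₃⁽⁰⁾ is NP-hard with nonnegative costs and no upper bounds.

*Proof.* For membership in NP, guess the support of a tour and check that it has no component apart from that of O. Delete the other edges, and raise each remaining lower bound to at least one. The least repetition for this support is then given by a circulation problem.

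For hardness we reduce from vertex cover [Karp, 1972]. Let Γ be a simple undirected graph with ν vertices, none of them isolated, and with edges e₁, …, e_q. Create vertices s and t, and a vertex a(v, j) for each end v of each e_j. Add two kinds of edges.

i) For each vertex v of Γ, add a *lane*. This is a path from s to t through the vertices a(v, j), in increasing order of j. Lane edges have l = 0 and u = ∞.

ii) For each e_j = {v, w}, add an edge in each direction between a(v, j) and a(w, j). These *rungs* have l = u = 1.

The index j increases along a lane and is constant on a rung. So the only simple cycles are the q pairs of rungs, and each is entered by two lane edges.

Consider a feasible collection of walks. The two rungs of a pair carry equal flow. By conservation, all edges of the lane of v therefore carry the same amount x_v. The number of walks is ∑x_v.

Some walk reaches the pair for e_j = {v, w}, and it first arrives there by a lane edge. Hence x_v + x_w ≥ 1. The vertices with x_v ≥ 1 thus form a vertex cover of size at most the number of walks.

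Conversely, given a vertex cover, send one walk along the lane of each of its vertices. Assign each e_j to one of its ends in the cover, and let that walk go once around the corresponding pair of rungs. This collection is feasible. So the least number of walks equals the size of a smallest vertex cover. Identifying s and t gives the result for PT₁⁽⁰⁾.

For CP₃⁽⁰⁾, remove the upper bounds. Give cost one to each edge leaving s, cost ν + 1 to each rung, and cost zero to all other edges. For k ≤ ν, a solution of cost at most 2q(ν + 1) + k uses each rung exactly once and has at most k walks. By the argument above, such a solution exists if and only if Γ has a vertex cover of size at most k. □

Since p ≤ n, the number of circulation problems in Theorem 4.1 cannot be made polynomial in p by a polynomial-time reduction unless P = NP.

The upper bounds are needed for the hardness of CP₁⁽⁰⁾. Without them, a walk that enters a strong component can meet every requirement inside it. One can then use condensation, as Ntafos and Hakimi [1979] do. Replace each strong component by an edge, with lower bound one if the component contains a required edge. A minimum flow in the resulting acyclic graph gives the least number of walks.

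## 7. Conclusions

The equivalence between tours and flows does not depend on covering every edge. With nonnegative costs, one extra edge per vertex restores it for arbitrary bounds on reducible graphs. On other graphs, it is enough to guess which vertices of the knots are visited, and in what order they are first reached.

| Instances | Aho and Lee | This paper |
|---|---|---|
| All required edges joined to O by required edges; costs ≥ 0 | polynomial | one circulation problem |
| Reducible graphs; arbitrary bounds; costs ≥ 0; i = 1, 2, 3 | no algorithm | one circulation problem |
| General graphs; arbitrary bounds; costs ≥ 0; i = 1 | open | NP-complete; at most 3·p! circulation problems |
| General graphs; arbitrary bounds; costs ≥ 0; i = 2, 3 | NP-complete | at most 3·p! circulation problems |
| Negative costs on edges with finite upper bounds; i = 3 | not considered | at most 3n·p! circulation problems |

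Table 1. Covering-paths and postman-tour problems.

We do not know whether p! can be replaced by 2^{O(p)}, or whether the factor n in Theorem 5.3 can be removed.
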